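# When Zero Thresholds Are Optimal Among All Controls for Persistent Monitoring on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In persistent monitoring on a graph, agents move among targets whose uncertainties grow and are removed at constant rates. Zhou, Cassandras, Yu and Andersson stated that a single agent should empty each target before leaving it. Their theorem compares only threshold policies along a fixed visiting sequence and assumes that a gradient converges. We compare against all controls. For one agent on any strongly connected graph, with every removal rate above the total growth rate, we give an explicit inequality under which every optimal control, on every finite horizon, leaves a target only at zero uncertainty. The inequality holds when the removal rates are sufficiently large or sufficiently close together, and it is sharp up to an absolute constant. For any number of agents on a directed ring, with total load below the number of agents, we solve the long-run average problem exactly. The optimum is attained by a control whose departures eventually all occur at zero uncertainty. Directed rings are the only strongly connected graphs with this property for all such rates and all travel times.

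## I. Introduction

Persistent monitoring asks a team of mobile agents to keep a set of targets under observation when the team is too small to guard them all. On a graph, an agent decides how long to stay at each target and where to go next. The first decision is much simpler if the agent never needs to leave uncertainty behind.

Zhou, Cassandras, Yu and Andersson [1] introduced threshold policies for this problem. Their Theorem 1 states that, for one agent, the optimal departure thresholds are zero. It assumes that the visiting sequence is already optimal and that the derivatives of the uncertainties with respect to the thresholds converge. The competing policies use one departure level per target. They also report a two-agent experiment in which gradient descent ends at nonzero thresholds. Yu et al. [2] had treated homogeneous targets, and Welikala and Cassandras [3] later used the zero-threshold rule to design visiting cycles.

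In the theory of polling systems this rule is called exhaustive service. For one server it is known to be optimal when the cost is the total workload [4], [5], which here means equal removal rates. For unequal rates it is known to be optimal at a queue of largest $c\mu$ index [6], here a target with the largest removal rate. Matveev et al. [7] obtained a condition for exhaustive service under a different criterion, the long-run maximum of the weighted content. Hu, Dong and Perry [8, Prop. 4.1] proved fluid optimality of exhaustive service for one non-idling server that visits each queue once per cycle, under separable convex long-run costs. Lan and Olsen [9] gave single-server fluid lower bounds that allow waiting at an empty queue.

In this paper the competitors are all controls, and there are two main contributions. Theorem 1 concerns one agent with free routing. Under an explicit condition on the rates, the travel times and the initial state, it proves exact optimality of exhaustive service at targets whose removal rate is *not* the largest. The main step is a bound on optimal trajectories that is independent of the horizon. Theorem 2 concerns any number of agents on a directed ring, under the long-run criterion. It allows heterogeneous targets, waiting, overtaking, and targets too heavily loaded for one agent. To our knowledge neither result has appeared before.

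We also prove the conclusion of [1] without its convergence assumption, for total load below one and sequences that revisit all targets regularly. For rings with total load below one, we give a distributed rule that converges to the optimum.

Section II states the problem, and Section III develops the perturbation arguments. Sections IV and V treat one agent and several agents. Section VI gives examples that show the limits of both theorems, and Section VII concludes.

## II. Problem Formulation

There are $N$ agents and $M\ge2$ targets. The targets are the nodes of a strongly connected directed graph $G$ without loops or parallel edges. Edge $(i,j)$ takes time $\tau_{ij}>0$. An undirected edge is a pair of opposite edges.

**Target uncertainty model.** Let $N_i(t)$ be the number of agents at target $i$. As in [1], the uncertainty $R_i(t)\ge 0$ has growth rate $A_i>0$ and removal rate $B_i>0$ per agent:

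$$
\dot R_i=\begin{cases}0&\text{if }R_i=0\text{ and }A_i\le B_iN_i,\\ A_i-B_iN_i&\text{otherwise.}\end{cases}\tag{1}
$$

We use the following *comparison property*, which is immediate from (1). If $R_i$ and $R_i'$ are two solutions with the same $N_i(\cdot)$, then $(R_i'-R_i)^+$ is nonincreasing. We write

$$
U(t)=\sum_iR_i(t),\qquad \alpha=\sum_iA_i,\qquad \rho_i=\frac{A_i}{B_i},\qquad \rho=\sum_i\rho_i ,
$$

and call $\rho$ the total load. The extreme removal rates are $B_{\min}$ and $B_{\max}$. The shortest travel time out of $i$ is $\delta_i$.

**Agent model.** Each agent starts at a target. A *control* assigns to each agent a walk in $G$ and a dwell time in $[0,\infty]$ for each visit. Agents may share a target, wait at an empty target, or pass through a target without stopping.

**Objective function.** We consider two problems, both over all controls:

$$
\mathbf{P1}:\ \min\ J_T=\frac1T\int_0^TU(t)\,dt,\qquad\qquad \mathbf{P2}:\ \min\ J_\infty=\limsup_{T\to\infty}J_T .
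$$

Problem P1 has a solution: only finitely many walks are relevant on $[0,T]$, and for each of them the cost is continuous on a compact set of dwell times. The infimum in P2 is denoted by $J^*$.

**Definition 1.** A departure from target $i$ at time $t$ is *exhaustive* if $R_i(t)=0$. Passing through a target counts as a departure. A control is *eventually exhaustive* if all but finitely many of its departures are exhaustive.

In the threshold family of [1], setting the diagonal thresholds to zero makes every departure exhaustive.

## III. Perturbation Analysis

Throughout this section we make the following assumption.

**Assumption 1.** $N=1$ and $r:=\alpha/B_{\min}<1$.

For equal removal rates, $r<1$ is the usual stability condition $\rho<1$.

Fix a closed walk through all targets. Let $S$ bound both its travel time and the travel time of every edge. Any target can then be reached from any other within time $S$. Define

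$$
K=\max\Big\{U(0),\frac{2\alpha S}{1-r}\Big\},\qquad \Lambda=\frac{K}{\alpha(1-r)} .\tag{2}
$$

Note that $K\le\alpha\Lambda$ and $S\le(1-r)^2\Lambda/2$.

The first lemma uses the classical interchange of service times, as in [5], [6]. It shows that a non-exhaustive departure requires a large total uncertainty.

**Lemma 1.** If an optimal control for P1 leaves target $i$ at a time $t<T$ with $R_i(t)>0$, then

$$
(B_i-\alpha)\,\delta_i\le\Big(1-\frac{B_i}{B_{\max}}\Big)U(t).
$$

**Proof.** Let $t'$ be the start of the next visit to $i$ with positive dwell time, or $t'=T$ if there is none before $T$. Put $L=t'-t>0$. Stay at $i$ for an extra time $\epsilon$, delay the itinerary on $[t,t']$ by $\epsilon$, and shorten the visit at $t'$ by $\epsilon$. If $t'=T$, truncate at $T$ instead.

For small $\epsilon$, the integral of $R_i$ falls by $B_iL\epsilon+O(\epsilon^2)$. If $t'<T$, then $R_i$ is unchanged after $t'+\epsilon$.

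Let $j\ne i$. By comparison, its new trajectory satisfies $R_j'(s+\epsilon)\le R_j(s)+A_j\epsilon$ for $s\in[t,t']$. If $t'<T$, this gives $R_j'(t'+\epsilon)\le R_j(t'+\epsilon)$, so $R_j'\le R_j$ afterwards. The change inserts an interval of length $\epsilon$ at level $R_j(t)+O(\epsilon)$ and deletes one at level $R_j(t')+O(\epsilon)$. Hence the integral of $R_j$ rises by at most $q_j\epsilon+O(\epsilon^2)$, where

$$
q_j=R_j(t)+A_jL-R_j(t') .
$$

The quantity $q_j$ is the amount removed from $j$ during $[t,t']$, so it is at most $B_j$ times the time spent at $j$. Optimality therefore gives

$$
B_iL\le\sum_{j\ne i}q_j\le\min\{B_{\max}(L-\delta_i)^+,\ U(t)+\alpha L\}.
$$

Thus $\delta_i\le(1-B_i/B_{\max})L$ and $(B_i-\alpha)L\le U(t)$. The claim follows. ∎

It remains to bound $U$ along an optimal trajectory. A bound on the average cost is not enough, since on a long horizon it permits rare high peaks.

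A *clearing lap* follows the fixed closed walk once, starting from the current target. At each visit the agent leaves as soon as the uncertainty is zero.

**Lemma 2.** A clearing lap that starts with $U=x\le K$ lasts at most $\Lambda-S$. During the lap $U\le x+\alpha S$, and at its end $U\le K-\alpha S$.

**Proof.** We have $\dot U=\alpha$ during travel and $\dot U\le\alpha-B_{\min}<0$ during dwelling. This gives the bound during the lap.

Let $\sigma$ be the duration and $x'$ the final value of $U$. Every target is empty at some moment of the lap, so

$$
0\le x'\le x+\alpha\sigma-B_{\min}(\sigma-S),\qquad x'\le\alpha\sigma .
$$

The first inequality gives $\sigma\le(rx/\alpha+S)/(1-r)\le r\Lambda+(1-r)\Lambda/2\le\Lambda-S$. Averaging the two upper bounds with weights $r$ and $1-r$ gives $x'\le rx+\alpha S\le K-\alpha S$. ∎

**Lemma 3.** For every $T$, every optimal control for P1 satisfies $U(t)\le17K/(1-r)$ on $[0,T]$.

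**Proof.** Call $t$ a *node time* if the agent is at a target at time $t$. The node times form a closed set that contains $0$ and meets every closed subinterval of $[0,T]$ of length $S$. Define

$$
\phi_j(t)=\min\big\{T,\ \inf\{t'>t:N_j(t')=1\}\big\},\qquad Q(t)=\sum_jA_j(\phi_j(t)-t).
$$

The function $Q$ is right-continuous with finitely many nonincreasing linear pieces, so it attains its maximum. Let $Z$ be the larger of $\max U$ and $\max Q$. We prove $Z\le17\alpha\Lambda$.

Fix a node time $s$. We build a competing control that clears the system near time $s$ and then replays the optimal control.

*Step 1: clearing.* Let $s_0$ be the last node time in $[0,s]$ with $U(s_0)\le K$. Since $U$ increases during travel, $U>K$ on $(s_0+S,s]$. Hence

$$
\int_{s_0}^sU\,dt\ge K(s-s_0-S).
$$

The competitor follows the optimal control until $s_0$. It then performs clearing laps, at least one, until a lap ends at or after time $s$. Finally it travels without stopping, in time at most $S$, to the target that the optimal control occupies at $s$.

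By Lemma 2 it arrives at a time $s_1\in[s,s+\Lambda]$. Its total uncertainty is at most $K+\alpha S$ during the first lap and at most $K$ from then until $s_1$. Its integrated cost on $[0,s_1]$ therefore exceeds $\int_0^sU\,dt$ by at most

$$
K\Lambda+KS+\alpha S\Lambda\le2\alpha\Lambda^2.\tag{3}
$$

Each target was emptied during the last lap. So at $s_1$ the competitor's uncertainty at $j$ is at most $A_j\Lambda$.

*Step 2: replay.* The competitor now copies the optimal control, using a replay clock $t$ that runs from $s$ to $T$. At $t=s$ and at each arrival it pauses this clock. During the pause it serves the current target $j$ until its uncertainty there is at most $R_j(t)$. The pause has length zero if this already holds.

Let $\tilde R_j$ be the competitor's uncertainty, indexed by the replay clock, and put $e_j=(\tilde R_j-R_j)^+$. Initially $\sum_je_j\le K$. By comparison, no $e_j$ increases while the clock runs. During a pause, $\sum_je_j$ decreases at rate at least $B_{\min}-\alpha$. The pauses therefore last at most $K/(B_{\min}-\alpha)=r\Lambda\le\Lambda$ in total, and they cost at most $\Lambda(Z+K)$.

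A pause of length $p$ at clock time $t$ adds at most $A_jp$ to $e_j$, and $e_j$ is reset to zero at clock time $\phi_j(t)$ unless the horizon ends first. The initial excess at $j$ is at most $A_j\Lambda$, and it lasts at most until $\phi_j(s)$. Consequently,

$$
\int_s^T\sum_je_j\,dt\le\Lambda Q(s)+\sum_{\text{pauses }(t,p)}p\,Q(t)\le2\Lambda Z.\tag{4}
$$

We also have $\tilde R_j(t)\le A_j(t-s+2\Lambda)$.

The competitor runs for at least time $T$, and truncating it at $T$ only lowers its cost. Its cost is thus at least $\int_0^TU\,dt$. Combining this with (3), (4) and the cost of the pauses bounds $\int_s^T\sum_j(R_j-\tilde R_j)^+dt$ by $3\alpha\Lambda^2+3\Lambda Z$. Hence, for every node time $s$,

$$
I(s):=\int_s^T\sum_j\big(R_j(t)-A_j(t-s+2\Lambda)\big)^+dt\le3\alpha\Lambda^2+3\Lambda Z.\tag{5}
$$

*Step 3: choice of $s$.* Suppose that $Z>17\alpha\Lambda$. Put $x=Z/\alpha-2\Lambda$ and $\mathcal I=[(x-S)/2,(x+S)/2]$. Then $\mathcal I\subset(0,x)$.

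First let $Z=U(t^*)$. Since $\dot U\le\alpha$ and $U(0)\le\alpha\Lambda$, we have $t^*\ge x$. Choose a node time $s$ with $v:=t^*-s\in\mathcal I$. For $t\in[s,t^*]$ the integrand in (5) is at least

$$
Z-\alpha(t^*-t)-\alpha(t-s+2\Lambda)=\alpha(x-v).
$$

So $I(s)\ge\alpha v(x-v)$.

Next let $Z=Q(t^*)$. Then $T-t^*\ge Z/\alpha=x+2\Lambda$. Choose a node time $s$ with $v:=s-t^*-2\Lambda\in\mathcal I$. For $s\le t\le\phi_j(t^*)$ we have $R_j(t)\ge A_j(t-t^*)$, so the $j$th term in (5) is at least $A_jv$. Hence

$$
I(s)\ge v\sum_jA_j(\phi_j(t^*)-s)=\alpha v(x-v).
$$

In both cases $I(s)\ge\alpha(x^2-S^2)/4$. Put $z=Z/(\alpha\Lambda)$. Since $S\le\Lambda/2$, (5) gives

$$
(z-2)^2-\tfrac14\le12+12z .
$$

This forces $z\le16.5$, a contradiction. ∎

## IV. One-Agent Case Analysis

**Theorem 1.** Let Assumption 1 hold, and let $K$ be given by (2). Suppose that target $i$ satisfies

$$
(B_i-\alpha)\,\delta_i>17\Big(1-\frac{B_i}{B_{\max}}\Big)\frac{K}{1-r}.\tag{6}
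$$

Then, for every horizon $T$ and every optimal control for P1, every departure from $i$ before time $T$ is exhaustive.

**Proof.** At a non-exhaustive departure, Lemmas 1 and 3 would contradict (6). ∎

**Remark 1.** If $B_i=B_{\max}$, the right side of (6) vanishes. This is the case known from [4]–[6]. For a fixed graph, fixed growth rates and a fixed initial state, (6) holds at *every* target in two further regimes, both independent of $T$.

- *Large rates.* It suffices that $B_{\min}\ge2\alpha$ and $B_{\min}\min_i\delta_i>68\max\{U(0),4\alpha S\}$. The ratio $B_{\max}/B_{\min}$ is unrestricted.
- *Close rates.* For every $B>\alpha$, it suffices that $(B_1,\dots,B_M)$ lie in a small enough neighborhood of $(B,\dots,B)$. Such neighborhoods exist at every load below one.

The theorem fixes the uncertainty level at departures. It does not assert that the optimal routing is of threshold type.

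We now return to the restricted comparison made in [1]. A visiting sequence is prescribed, and the agent leaves $i$ as soon as $R_i\le\theta_i$. In this class a replay argument works without (6) and without a convergence assumption.

**Proposition 1.** Let $N=1$ and $\rho<1$. Suppose that the sequence splits into consecutive blocks, each visiting all targets and each with travel time at most some $S_0$. For every $\Theta>0$ there is a constant $C$, independent of $T$, such that

$$
J_T(\theta)-J_T(\theta')\ge\Big(1-\frac CT\Big)\sum_i(\theta_i-\theta_i')\quad\text{whenever }0\le\theta_i'\le\theta_i\le\Theta\text{ for all }i.
$$

For all large $T$, the vector $\theta=0$ is the unique minimizer of $J_T$ on $[0,\infty)^M$.

**Proof.** Put $Y=R-\theta$ and $W=\sum_jY_j^+/B_j$. Over a block of duration $\sigma$,

$$
0\le W_{\rm end}\le W_{\rm start}+\rho\sigma-(\sigma-S_0),\qquad W_{\rm end}\le\rho\sigma .
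$$

Hence $W_{\rm end}\le\rho(W_{\rm start}+S_0)$. So $W$ and the block durations are bounded, uniformly in time and in $\theta$. Also $Y_j\ge0$ from time $\theta_j/A_j$ on. There is therefore a $c=c(\Theta)$ such that every interval of length $c$ contains, for each $j$, a departure from $j$ with $Y_j=0$.

Let $Y'=R'-\theta'$ describe the run with thresholds $\theta'$, and put $\Delta=\sum_j(\theta_j-\theta_j')$. This run replays the first one, with a pause at the end of each visit until $Y_j'\le0$. To see this, note that $e=Y'-Y$ starts at $\theta-\theta'\ge0$ and is constant during replay. During a pause at $j$ the other coordinates of $e$ increase, and a pause of positive length ends with $e_j=-Y_j\ge0$. So $e\ge0$ throughout, and no dwell time becomes shorter.

During pauses, $\sum_je_j/B_j$ falls at rate $1-\rho$. Their total length $D$ is thus at most $\Delta/((1-\rho)B_{\min})$. Each $e_j$ is reset to zero in every replay interval of length $c$, so $\int_0^T\sum_je_j\,dt\le c(\Delta+\alpha D)$. Since $R'=R-(\theta-\theta')+e$, we obtain

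$$
TJ_T(\theta')\le TJ_T(\theta)-T\Delta+c(\Delta+\alpha D)+D\sup_t\sum_jR'_j(t).
$$

The supremum is bounded in terms of $\Theta$, which proves the inequality.

Finally, let $\bar U$ bound $U$ under $\theta=0$, and take $\Theta=3\bar U$. If some $\theta_j>\Theta$, then $R_j(t)\ge\min\{A_jt,\Theta\}$. This gives $J_T(\theta)\ge\Theta/2>J_T(0)$ for $T\ge\Theta/A_j$. All other nonzero $\theta$ are excluded once $T>C$. ∎

**Remark 2.** The proof in [1] uses the limit $\partial R_j(t)/\partial\theta_i\to\mathbf 1\{i=j\}$, which cannot hold. Under these policies,

$$
\sum_j\frac{R_j(t)-R_j(0)}{B_j}=(\rho-1)t+(\text{travel time up to }t).
$$

In the interior of a dwell, the right side is locally independent of $\theta$. Hence $\sum_jB_j^{-1}\partial R_j/\partial\theta_i=0$ there, while the stated limit gives $1/B_i$. Proposition 1 shows that the intended conclusion is nevertheless correct under its hypotheses.

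## V. Multi-Agent Case Analysis

In this section $G$ is the *directed ring* $1\to2\to\dots\to M\to1$, and $S$ is its total travel time. Equivalently, all agents follow one prescribed cyclic order. Define

$$
m_i=\lceil\rho_i\rceil,\qquad g_i=m_i-\rho_i\in[0,1),\qquad \gamma_i=B_ig_i(1-g_i),\qquad k=\sum_im_i-N .
$$

Thus $m_i$ agents are needed to hold target $i$ at zero.

**Assumption 2.** $G$ is a directed ring, $\rho<N$, and $k\ge1$.

The last condition is automatic if $M>N$, and it excludes only a trivial case. Suppose that $\rho<N$ and $k\le0$, and station $m_i$ agents at each target $i$. Targets with $g_i>0$ empty by themselves. The others are emptied once by a borrowed agent, which is a spare if $k<0$ and otherwise comes from a target with $g_j>0$ and returns there. This gives $J^*=0$ with finitely many departures.

**Evenly spaced patrols.** Let $\mathcal F=\{u\in[0,1]^M:\sum_ig_iu_i>k\}$. This set contains $(1,\dots,1)$ because $\rho<N$. For $u\in\mathcal F$ put

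$$
H=\frac{S}{\sum_ig_iu_i-k},\qquad d_i=(m_i-g_iu_i)H .\tag{7}
$$

Then $d_i\ge\rho_iH$ and $S+\sum_id_i=NH$. In the *patrol $u$*, the agents follow one another at time intervals $H$, and each dwells for time $d_i$ at target $i$.

Between consecutive departures from $i$, there are $m_i-1$ agents present for time $g_iu_iH$ and $m_i$ agents for the remaining time. If $g_i=0$, an empty target stays empty. If $g_i>0$, then $R_i$ rises from zero to $\gamma_iu_iH$, returns to zero at time $u_iH$, and stays there until the next departure. So all departures are exhaustive in this periodic regime.

In that regime the fraction of time with $R_i>y$ is

$$
p_i^u(y)=\Big(u_i-\frac{y}{\gamma_iH}\Big)^+\ \text{ if }g_i>0,\qquad p_i^u(y)=0\ \text{ if }g_i=0 .
$$

The average cost is

$$
\Phi(u)=\sum_i\int_0^\infty p_i^u(y)\,dy=\frac S2\cdot\frac{\sum_i\gamma_iu_i^2}{\sum_ig_iu_i-k}.\tag{8}
$$

We say that a control *converges to the patrol $u$* if it is eventually exhaustive and, at each target $i$, the times between departures tend to $H$ and the dwell times tend to $d_i$. The profile of $R_i$ between departures then converges uniformly to the one just described. In particular $J_\infty=\Phi(u)$.

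**Theorem 2.** Under Assumption 2, the following hold for every initial state.

(i) Take any control and any horizons $T_n\to\infty$ with $J_{T_n}$ bounded. There are $u\in\mathcal F$ and a subsequence along which

$$
\liminf_n\frac{|\{t\le T_n:R_i(t)>y\}|}{T_n}\ge p_i^u(y)\qquad\text{for all }i\text{ and all }y>0 .
$$

(ii) For every $u\in\mathcal F$, some control converges to the patrol $u$.

(iii) $J^*=\min_{\mathcal F}\Phi$, and this value is attained by an eventually exhaustive control. Every minimizer of $\Phi$ satisfies

$$
u_i=\min\Big\{1,\ \frac{J^*}{SB_i(1-g_i)}\Big\}\qquad\text{whenever }g_i>0.\tag{9}
$$

(iv) For every optimal control for P2 and every $y>0$, only $o(T)$ departures in $[0,T]$ leave behind an uncertainty greater than $y$.

**Proof.** *(i)* Since $\frac{d}{dt}R_i^2\le2A_iR_i$, the bound on the cost gives $R_i(T_n)=O(\sqrt{T_n})$.

Let $S\,F(T)$ be the total travel time of all agents in $[0,T]$. On a ring, each target sees $F(T)+O(1)$ departures in that time. Pass to a subsequence along which $F(T_n)/T_n\to f$ and the fraction of time with $R_i>0$ tends to some $u_i$.

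Almost everywhere on $\{R_i=0\}$ we have $N_i\ge m_i$. The integral of $A_i-B_iN_i$ over $\{t\le T_n:R_i>0\}$ equals $R_i(T_n)-R_i(0)=o(T_n)$. So the time average of $N_i$ is asymptotically at least

$$
\rho_iu_i+m_i(1-u_i)=m_i-g_iu_i .
$$

Each agent is always either traveling or dwelling. Therefore

$$
fS\le N-\sum_i(m_i-g_iu_i)=\sum_ig_iu_i-k.\tag{10}
$$

Now let $g_i>0$, and let $n_i(y,T)$ count the departures from $i$ in $[0,T]$ at which $R_i\le y$. Between consecutive departures $N_i$ is nondecreasing, so $R_i$ first rises and then does not rise again. On such an interval the upward variation of $\min\{R_i,y\}$ is at most $y$. It is zero if the interval starts above level $y$. On $[0,T]$, the upward and downward variations of $\min\{R_i,y\}$ are thus each at most $y(n_i(y,T)+2)$.

Because $N_i$ is an integer, a positive $R_i$ either rises at speed at least $B_i(1-g_i)$ or falls at speed at least $B_ig_i$. The reciprocals of these two speeds add up to $1/\gamma_i$. Hence

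$$
|\{t\le T:0<R_i(t)\le y\}|\le\frac{y\,(n_i(y,T)+2)}{\gamma_i}.\tag{11}
$$

The limit inferior in (i) is therefore at least $(u_i-fy/\gamma_i)^+$.

By (10) and $k\ge1$, some target has $g_iu_i>0$. If $f=0$, integrating its bound over $y$ would make $J_{T_n}$ unbounded, by Fatou's lemma. So $f>0$. Then (10) gives $u\in\mathcal F$ and $f\le1/H$, which proves (i).

*(ii)* We use a timetable with vanishing slack. Put

$$
c=\frac{N-\rho}{M},\qquad H_n=H+\frac1n,\qquad d_{i,n}=d_i+\frac{\rho_i+c}{n}.
$$

Then $S+\sum_id_{i,n}=NH_n$ and $d_{i,n}\ge\rho_iH_n+c/n$.

Gather the agents at target 1. For $n\ge n_0$, agent $n\bmod N$ starts lap $n$ there at time $t_n$, where $t_{n+1}=t_n+H_n$. It dwells for time $d_{i,n}$ at each $i$, except that the dwell at $M$ is adjusted so that it returns at time $t_{n+N}$. The adjustment is $O(n^{-2})$, which is feasible for large $n_0$.

Fix $i$, and let $b_n$ be the departure time from $i$ in lap $n$. For bounded $l$, lap $n+l$ occupies $i$ from $b_n+lH_n-d_{i,n}$ to $b_n+lH_n$, with errors $O(n^{-2})$ at both ends. Only boundedly many visits meet $[b_{n-1},b_n]$. Hence

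$$
b_n-b_{n-1}=H_n+O(n^{-2}),\qquad\int_{b_{n-1}}^{b_n}N_i\,dt=d_{i,n}+O(n^{-2}).
$$

Since $N_i$ is nondecreasing on $(b_{n-1},b_n)$, once the first line of (1) applies it continues to apply until $b_n$. For large $n$ it follows that

$$
R_i(b_n)\le\Big(R_i(b_{n-1})-\frac{B_ic}{2n}\Big)^+.
$$

The harmonic series diverges, so $R_i(b_n)=0$ for all large $n$.

*(iii)* As the denominator in (8) tends to zero, the numerator stays bounded away from zero. So $\Phi$ attains a positive minimum on $\mathcal F$. Part (i) and Fatou's lemma give $J^*\ge\min\Phi$, and part (ii) gives attainment.

The separable function

$$
\frac S2\sum_i\gamma_iu_i^2-J^*\Big(\sum_ig_iu_i-k\Big)
$$

is nonnegative on $[0,1]^M$ and vanishes at each minimizer of $\Phi$. Minimizing it in each coordinate gives (9).

*(iv)* Suppose that, for some $\beta,y_0>0$ and horizons $T_n\to\infty$, an optimal control has at least $\beta T_n$ departures from $i$ above level $y_0$. Take $u$ and a subsequence as in (i). Optimality forces $\Phi(u)=J^*$.

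If $g_i>0$, then $u_i>0$ by (9). For $y\le y_0$, (11) now gives the lower bound $(u_i-(f-\beta)y/\gamma_i)^+$. This is strictly larger than $p_i^u(y)$ for small $y$.

If $g_i=0$, the $i$th term of $\Phi$ is zero. However, $R_i$ is Lipschitz, and departures of one agent from $i$ are at least $S$ apart. The departures above $y_0$ therefore keep the average of $R_i$ bounded away from zero.

In both cases $J_\infty>\Phi(u)=J^*$, a contradiction. ∎

**Remark 3.** In (i), a single patrol is at least as good as the given control at every target and every level. Let $\psi_i$ be continuous and nondecreasing, not necessarily convex. Integrating (i) against $d\psi_i$ and using (ii) shows that the infimum of the long-run average of $\sum_i\psi_i(R_i)$, over controls with $J_\infty<\infty$, equals its infimum over patrols. For $N=1$, (8) is a bound of the kind obtained in [9], and the time accounting in (10) follows that approach. Inequality (11) is what handles overlapping visits of several agents.

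The control in (ii) is a central timetable. For $\rho<1$ it can be replaced by local feedback.

**Distributed zero-threshold rule.** Fix $u\in\mathcal F$. Agents leave each target in order of arrival, with ties broken arbitrarily. The first agent in line at $i$ leaves as soon as all of the following hold:

1. $R_i=0$.
2. It has been at $i$ for at least time $d_i$.
3. At least time $H$ has passed since the previous departure from $i$, if there was one.

The third condition is a form of headway holding, a standard remedy for bus bunching (see, e.g., [10]). The two timers take the place of the off-diagonal thresholds of [1].

**Theorem 3.** Let Assumption 2 hold, and let $\rho<1$. From every initial state, this rule converges to the patrol $u$. In particular, it solves P2 when $u$ minimizes $\Phi$.

**Proof.** Since $B_i>A_i$, every visit ends. Let $a_{i,n}$ and $b_{i,n}$ be the $n$th arrival and departure times at $i$. The $\nu_i$ agents that start at $i$ count as arrivals at time zero. For $n>\max\{\nu_i,1\}$,

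$$
a_{i,n}=b_{i-1,n-\nu_i}+\tau_{i-1,i},\qquad b_{i,n}=\max\{a_{i,n}+d_i,\ b_{i,n-1}+H\}+o_{i,n},
$$

where $o_{i,n}\ge0$ is the overtime needed to empty the target. Target indices are taken modulo $M$.

Choose offsets with $c_i=c_{i-1}+\tau_{i-1,i}+d_i-\nu_iH$. These equations are consistent around the ring because $S+\sum_id_i=NH$. The lateness $x_{i,n}=b_{i,n}-nH-c_i$ satisfies

$$
x_{i,n}=\max\{x_{i-1,n-\nu_i},\ x_{i,n-1}\}+o_{i,n}.\tag{12}
$$

By the third condition of the rule, it is nondecreasing in $n$.

Suppose that $o_{i,n}>0$. Then $R_i$ is zero at both ends of $(b_{i,n-1},b_{i,n})$. It is never held at zero inside, since it would then stay at zero and there would be no overtime. Thus

$$
\rho_i(b_{i,n}-b_{i,n-1})=\int_{b_{i,n-1}}^{b_{i,n}}N_i\,dt\ge o_{i,n}+\min\{d_i,H\}\ge o_{i,n}+\rho_iH .
$$

So $o_{i,n}\le\rho_i(x_{i,n}-x_{i,n-1})$, and this also holds when $o_{i,n}=0$.

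Let $\xi(t)$ be the largest lateness of a departure up to time $t$. Both terms in the maximum in (12) belong to earlier departures. Hence $\xi(t)$ is at most a constant plus the total overtime of the departures up to $t$. Summing the overtime bounds at each target gives $\xi(t)\le C+\rho\,\xi(t)$ for large $t$. So $\xi$ is bounded, and each $x_{i,n}$ converges to a limit $x_i$.

By (12), $x_i\ge x_{i-1}$ all around the ring, so the limits are equal. It follows that $b_{i,n}-b_{i,n-1}\to H$ and $b_{i,n}-a_{i,n}\to d_i$. ∎

## VI. Examples

**One agent, three targets: sharpness of Theorem 1.** Fix $h\in(0,1)$. Take the ring $3\to1\to2\to3$, with the agent at target 3 and $R(0)=0$. Let $A_1=A_2=1$, let $B_1$ be large, and set

$$
B_2=B_3=\frac{B_1}{1-h},\qquad\tau_{31}=1,\qquad\tau_{12}=\tau_{23}=\frac{h}{3B_1},\qquad T=1+\frac1{B_1}.
$$

We measure a control by its saving in integrated cost, relative to serving no target.

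The agent cannot reach target 1 before time 1, so it cannot empty it by time $T$. A control that leaves target 1 only exhaustively thus saves at most $1/(2B_1)+A_3T^2/2$.

Now let the agent leave at once, pass through target 1, and stay at target 2. This saves at least

$$
\int_0^{1/B_1-\tau_{12}}\min\{B_2t,1\}\,dt\ge\frac1{B_1}-\tau_{12}-\frac1{2B_2}=\frac1{2B_1}+\frac{h}{6B_1}.
$$

For small enough $A_3$, every optimal control therefore has a non-exhaustive departure from target 1.

As $B_1\to\infty$ and $A_3\to0$, we have $(B_1-\alpha)\delta_1\to h/3$ and $K/(1-r)\to4$, while $1-B_1/B_{\max}=h$. So Theorem 1 becomes false if 17 is replaced by $1/13$. This happens for every value of $B_1/B_{\max}$ in $(0,1)$.

**Several agents, four targets.** Take the square of [1], traversed in one direction, with $S=16$, $A_i=1$ and $B_i=20$. Here $g_i=\gamma_i=19/20$ and $k=4-N$. Theorem 2 gives the following exact long-run optima.

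| $N$ | $u_i$ | $H$ | $d_i$ | $J^*$ |
|---|---|---|---|---|
| 1 | 1 | 20 | 1 | 38 |
| 2 | 1 | 80/9 | 4/9 | 152/9 |
| 3 | 10/19 | 16 | 8 | 160/19 |

With three agents, most of each optimal visit is spent waiting at an empty target. Spacing also matters. Two agents that start together and leave as soon as $R_i=0$ act as one agent with $B_i=40$. Their cost is at least $104/3$, more than twice the optimum.

**Other graphs: counterexamples.** It is known that exhaustive service can be suboptimal for one server and unequal rates. The next result locates exactly the graphs on which this can happen, for each team size.

**Proposition 2.** Let $G$ be strongly connected and not a directed ring. For every $N\ge1$ and $C>0$, there are rates with $\rho<N$ and travel times such that every eventually exhaustive control has $J_\infty>CJ^*$. This remains true if agents may pass through nonempty targets without stopping.

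**Proof.** Some simple cycle $\mathcal C$ of $G$ misses a target, since a Hamiltonian cycle together with any further edge yields a shorter cycle. Label two targets on $\mathcal C$ as 1 and 2, and a target off it as 3.

Fix $\eta\in(0,1/2]$, and then take $\epsilon\le\eta^2/N$ sufficiently small. Edges of $\mathcal C$ have length $\epsilon^2$, and all other edges have length 1. Set

$$
A_1=\frac{N-1}{\epsilon}+1,\qquad A_2=(1-\eta)\epsilon,\qquad B_2=\epsilon,\qquad A_3=\eta^2 .
$$

All other $A_j$ equal $\epsilon$, and all other $B_j$ equal $1/\epsilon$. Then $\rho=N-\eta+O(\epsilon)<N$.

*Upper bound on $J^*$.* Station $N-1$ agents at target 1. The remaining agent repeats a round of length $P=2M^2/\eta+o(1)$, where $o(1)$ refers to $\epsilon\to0$. The round starts at target 1 with a closed walk of at most $M^2$ edges through all targets, with a stop of length $\epsilon^{1/2}$ at each visit. The rest consists of laps of $\mathcal C$, with stops of length $\epsilon$ at target 2 and $\epsilon^{3/2}$ at target 1.

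Target 2 is attended for a fraction at least $1-\eta/2-o(1)>\rho_2$ of the time. So $R_2=O(\epsilon)$ after a transient. Every other target is eventually emptied at each stop. While the moving agent is away, $R_1$ has slope 1. Thus

$$
J^*\le\frac{M^4}{2P}+\frac{\eta^2P}{2}+o(1)<2M^2\eta .
$$

*Lower bound.* Consider a control in which, from some time on, an agent that stops at target 2 stays until $R_2=0$.

If $y(t)\ge1$ agents are away from target 1, then $\dot R_1=1+(y-1)/\epsilon$. On an interval of length $\ell$ with $y\ge1$ throughout, put $z=\int(y-1)\,dt$. Since $y-1\le N$,

$$
\int R_1\,dt\ge\frac{\ell^2}{2}+\frac{z^2}{2N\epsilon}\ge\frac{(\eta\ell+z)^2}{4\eta^2}.\tag{13}
$$

Put $w=R_2/B_2$, and call a maximal interval with $w>0$ an *excursion*. If an excursion never ends, then $w$ or $R_1$ grows at least linearly and $J_\infty=\infty$. So assume that all excursions end, and discard an initial period ending at a zero of $w$. Cut the remaining time into windows of length $\eta^{-2}\ge4$.

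If target 3 is unattended throughout the second half of a window, then $R_3$ has area at least $1/(8\eta^2)$ there. Otherwise some agent is at target 3 at a time $t$ in that half. Edges into 3 have length 1, so this agent is at neither 1 nor 2 during $(t-1,t)$. Hence $y-1\ge N_2$ on that interval. There are two cases.

- If $\int_{t-1}^tN_2\ge1/4$, then (13) gives $R_1$ an area of at least $1/(64\eta^2)$ in the window.
- Otherwise $w(t)\ge w(t-1)+1/4$. The excursion containing $t$ then rises by at least $1/4$ inside the window. Assign the window to this excursion.

An excursion with $n$ assigned windows has total descent at least $n/4$. Its service forms a single interval, of length $\ell$ say, on which $y\ge N_2\ge1$. The descent equals $\eta\ell+\int(N_2-1)\,dt\le\eta\ell+z$. By (13), $R_1$ has area at least $n^2/(64\eta^2)\ge n/(64\eta^2)$ on this interval.

Each window thus accounts for an area of at least $1/(64\eta^2)$, and no area is counted more than twice. Letting $T\to\infty$ along zeros of $w$ gives $J_\infty\ge1/128$. It remains to choose $\eta<1/(256M^2C)$. ∎

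## VII. Conclusions

For one agent satisfying Assumption 1, condition (6) makes zero departure levels necessary for optimality among all controls, on every horizon. Its constant cannot be reduced below $1/13$. For any number of agents, an eventually exhaustive control solves the long-run problem for all travel times and all rates with $\rho<N$ exactly when the graph is a directed ring. On a ring the optimal value is explicit, and under Assumption 2 with $\rho<1$ a distributed rule attains it.

Three questions remain open here: the best constant in (6), a version of Theorem 1 without $B_{\min}>\alpha$, and a globally convergent distributed rule for $1\le\rho<N$.

## References

[1] N. Zhou, C. G. Cassandras, X. Yu, and S. B. Andersson, "Optimal threshold-based control policies for persistent monitoring on graphs," arXiv:1803.02798, 2018.

[2] X. Yu, S. B. Andersson, N. Zhou, and C. G. Cassandras, "Optimal dwell times for persistent monitoring of a finite set of targets," in *Proc. American Control Conference*, 2017.

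[3] S. Welikala and C. G. Cassandras, "Asymptotic analysis for greedy initialization of threshold-based distributed optimization of persistent monitoring on graphs," arXiv:1911.02658, 2019.

[4] H. Levy, M. Sidi, and O. J. Boxma, "Dominance relations in polling systems," *Queueing Systems*, vol. 6, 1990.

[5] Z. Liu, P. Nain, and D. Towsley, "On optimal polling policies," *Queueing Systems*, vol. 11, 1992.

[6] I. Duenyas and M. P. Van Oyen, "Heuristic scheduling of parallel heterogeneous queues with set-ups," *Management Science*, vol. 42, no. 6, pp. 814–829, 1996.

[7] A. Matveev, V. Feoktistova, and K. Bolshakova, "On global near optimality of special periodic protocols for fluid polling systems with setups," *Journal of Optimization Theory and Applications*, 2016, doi:10.1007/s10957-016-0923-0.

[8] Y. Hu, J. Dong, and O. Perry, "Asymptotic optimality of the binomial-exhaustive policy for polling systems with large switchover times," arXiv:2005.08840, 2020.

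[9] W.-M. Lan and T. L. Olsen, "Multiproduct systems with both setup times and costs: Fluid bounds and schedules," *Operations Research*, vol. 54, 2006.

[10] C. F. Daganzo, "A headway-based approach to eliminate bus bunching: Systematic analysis and comparisons," *Transportation Research Part B*, vol. 43, 2009.
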